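# The limits of symmetric diversity in globally coupled FitzHugh–Nagumo neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much diversity can do for an ensemble of excitable neurons when the shape of its distribution is free. We consider FitzHugh–Nagumo neurons that have a single equilibrium at their Hopf threshold. The coupling is electrical, all-to-all and above an explicit strength, and the excitabilities are distributed symmetrically about a fixed mean. We prove that two equal groups are optimal for destabilizing the rest state, and we obtain the exact range of means for which this is possible. Beyond that range, two groups also maximize the linear response to forcing that is slow or at the Hopf frequency. One inequality, involving the first Lyapunov coefficient of a single neuron, separates two cases: either every weak diversity extends the unstable range, or no symmetric diversity of any strength does. In the first case the optimal ensemble undergoes a supercritical Hopf bifurcation, even if the isolated neuron is subcritical.

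## I. Introduction

Differences between cells can set an excitable tissue in motion. Cartwright showed that two kinds of quiescent FitzHugh–Nagumo (FHN) units can oscillate once they are coupled [1], and near threshold a small fraction of different units is enough [2]. Tessone et al. found that an intermediate spread of parameters can amplify a weak signal, an effect known as diversity-induced resonance [3]. Pérez, Mirasso, Toral and Gunton studied it for FHN neurons with Gaussian excitabilities [4]. They fixed the mean in the excitable regime and used an approximate moment expansion to show how a growing variance deforms the collective nullcline and destabilizes the rest state.

The shape of the distribution is known to matter. For active rotators it can decide whether collective firing occurs at all [5]. For FHN networks, Scialla et al. compared nine distributions numerically and proposed two empirical indicators of oscillation, based on the balance about the centre of the oscillatory interval [6].

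The closest rigorous results we know concern identical neurons with noise. Luçon and Poquet proved that collective oscillations appear when coupling and noise dominate the local dynamics [7, 8]. They remarked that the effect is absent in an example close to a supercritical Hopf point [7, Sec. 3.4]. Faugeras and Veltz have developed a local bifurcation theory for the noisy mean-field equation [9].

These works start from given distributions. In this paper we optimize over the distribution in the electrically coupled model of Ref. [4]. How far from threshold can symmetric diversity act, which distribution acts farthest, and for which neurons does it fail to act at all? The answers require neither weak diversity nor a strong-coupling limit.

We use the concave-envelope method for moment problems [10]. Related convexity arguments give two-point optimal noises in detection theory [11]. In our problem general convexity leaves two symmetric pairs, that is, four groups. The reduction to two groups rests on a differential inequality for the cubic nonlinearity.

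Section II presents the model and Section III states the results. Section IV proves the reduction to two groups and its consequences. Section V analyses the bifurcation of the optimal ensemble, and Section VI concludes.

## II. FitzHugh–Nagumo model

### A. Dynamical equations

We write $\langle\cdot\rangle$ for the average over the $N$ neurons. The globally coupled model of Ref. [4], with a factor $N/(N-1)$ absorbed into $K$, is

$$
\begin{aligned}
\epsilon\dot x_i&=x_i(1-x_i)(x_i-b)-y_i+d+K(\langle x\rangle-x_i),\\
\dot y_i&=x_i-cy_i+a_i+A\sin\omega t,
\end{aligned}
$$

with $\epsilon,c,K>0$. Let $(x_0,y_0)$ be the inflection point of the cubic nullcline and $\beta=(1-b+b^2)/3$ its slope there. Put $a_0=cy_0-x_0$ and

$$u_i=x_0-x_i,\qquad v_i=y_0-y_i,\qquad w_i=(a_i-a_0)/c .$$

With $Lu=u-\langle u\rangle$, and products taken componentwise, the equations become

$$
\epsilon\dot u=\beta u-u^3-v-KLu,\qquad \dot v=u-cv-cw-A\sin\omega t. \tag{1}
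$$

We call $w_i$ the current of neuron $i$. Define

$$m=\frac1c-\beta,\qquad \mu=\beta-\epsilon c,\qquad \theta=m+\mu,\qquad \varphi(u)=u^3+mu .$$

Throughout the paper we assume

$$\mu>0,\qquad \mu+4m>0, \tag{2}$$

which implies $\theta>0$.

An isolated neuron rests at $\varphi(u)=w$. It has a Hopf point at $u_H=\sqrt{\mu/3}$, $w_H=\varphi(u_H)$, with frequency $\omega_0=\sqrt{1/\epsilon-c^2}$, and its rest state is stable for $|w|>w_H$. The second inequality in (2) is equivalent to

$$w_H>\max_{u\le0}\varphi(u), \tag{3}$$

so the equilibrium is unique for $w\ge w_H$. Up to a positive factor, the first Lyapunov coefficient is $\ell(u_H)$ [12], where

$$
\ell(u)=\frac{\varphi''(u)^2}{\varphi'(u)}-\varphi'''(u),\qquad \ell(u_H)=\frac{6(\mu-m)}{\theta}.
$$

The neuron is *subcritical* if $\ell(u_H)>0$ and *supercritical* if $\ell(u_H)<0$.

### B. Diversity, stability and response

A population is *symmetric* if the distribution of the $w_i$ is symmetric about its own mean $\bar w$. In a *two-group* population, half the neurons have current $\bar w+\sigma$ and half have $\bar w-\sigma$, with $\sigma\ge0$. We take $\bar w\ge w_H$ and let $u_0$ be the solution of $\varphi(u_0)=\bar w$. The case $\bar w\le-w_H$ follows by reflection.

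For $A=0$ the rest states solve

$$KLu+\varphi(u)=w. \tag{4}$$

Let $H=KL+\operatorname{diag}\varphi'(u_i)$, and let $\lambda$ be its least eigenvalue. In an eigenbasis of $H$ the Jacobian of (1) splits into $2\times2$ blocks. The block of an eigenvalue $h$ has trace $(\theta-h)/\epsilon$ and determinant $ch/\epsilon$. The rest state is therefore *stable* if $\lambda>\theta$ and *unstable* if $\lambda<\theta$. We use these words only in this linear sense.

Let $\eta$ be the limit, as $A\to0$, of the spectral amplification factor of Ref. [4] near a stable rest state. It is the squared ratio of the amplitude of $\langle x\rangle$ to $A$. Eliminating $v$ from the linearized equations gives

$$
\eta=\frac{|\langle (H+Z(i\omega))^{-1}\mathbf 1\rangle|^2}{c^2+\omega^2},\qquad Z(p)=\epsilon p+\frac1{p+c}-\frac1c. \tag{5}
$$

Note that $Z(0)=0$ and $Z(i\omega_0)=-\theta$. By $\omega=0$ we mean the slow limit of (5).

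## III. Results

### A. The range of diversity

For $K>2\mu$ define

$$
W(K)=\max\left\{\frac{\varphi(u_1)+\varphi(u_2)}2:\ \Big(3u_1^2+\frac K2-\mu\Big)\Big(3u_2^2+\frac K2-\mu\Big)\le\frac{K^2}4\right\}. \tag{6}
$$

The constraint set is compact and contains $(u_H,u_H)$, so $w_H\le W(K)<\infty$.

**Theorem 1.** *Let $K>2\mu$ and $\bar w\ge w_H$.*

*(a) Every symmetric population with mean $\bar w$ has exactly one rest state.*

*(b) If $\bar w>W(K)$, this state is stable for every symmetric population of every size.*

*(c) If $\bar w<W(K)$, it is unstable for some two-group population. The unforced trajectories of that population are bounded, and almost none converges.*

*For $K\le2\mu$, every $\bar w\ge w_H$ admits a two-group population with an unstable rest state.*

Whether diversity gains anything is decided by the function

$$\Gamma(u,\Lambda)=\ell(u)+\frac{2\varphi''(u)^2}{\Lambda}.$$

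By a *pattern* we mean a nonzero vector $z$ with $\langle z\rangle=0$. It generates the populations $w=\bar w+\sigma z$.

**Theorem 2.** *Let $K>2\mu$. Then $W(K)>w_H$ if and only if $\Gamma(u_H,K)>0$, that is,*

$$(m-\mu)K<4\mu\theta. \tag{7}$$

*If (7) holds, then for every pattern and every sufficiently small $\sigma>0$ there is an unstable rest state for an interval of means above $w_H$. If (7) fails, every symmetric population with $\bar w>w_H$ has a stable rest state.*

For subcritical neurons, (7) holds at every coupling. For supercritical neurons, the effect disappears for all symmetric distributions at once at $K=4\mu\theta/(m-\mu)$.

### B. The response to a weak signal

**Theorem 3.** *Let $K>2\mu$ and $\bar w>w_H$. Let $(\omega,\vartheta)$ be $(0,0)$ or $(\omega_0,\theta)$, and put $\Lambda=K+\varphi'(u_0)-\vartheta$.*

*(a) If $\Gamma(u_0,\Lambda)\le0$, no stable symmetric population with mean $\bar w$ has a larger $\eta$ than the homogeneous one.*

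*(b) If $\Gamma(u_0,\Lambda)>0$, every pattern increases $\eta$ for small $\sigma>0$.*

*(c) If $\bar w>W(K)$, a two-group population maximizes $\eta$ among all symmetric populations with mean $\bar w$. If also $\Gamma(u_0,\Lambda)>0$, then for every symmetric pattern without zero entries, $\eta$ attains its maximum at some $0<\sigma<\infty$.*

### C. The optimal ensemble

Through (4), a maximizer of (6) defines a two-group population with mean $W(K)$. We call it *optimal*.

**Theorem 4.** *Let $K>2\mu$ satisfy (7). When the mean of an optimal population is lowered through $W(K)$ at fixed $\sigma$, the rest state undergoes a supercritical Hopf bifurcation. An asymptotically stable periodic orbit of the whole ensemble therefore exists for $\bar w$ slightly below $W(K)$.*

*If the neuron is subcritical, then*

$$
w_H<W_\infty\le W(K)\le W_\infty+\frac{0.43}{K}\left[\frac{\mu(K-\mu)}{K-2\mu}\right]^{5/2},\qquad W_\infty=\frac{2\theta}3\sqrt{\frac\theta6}, \tag{8}
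$$

*and the first Lyapunov coefficient of the optimal population, normalized as in (15), tends to zero as $K\to\infty$.*

### D. An example

Ref. [4] uses $\epsilon=0.01$, $b=0.5$, $c=4.6$ and $d=0.1$. Then $a_0=-0.04$, $\mu=0.204$ and $m\simeq-0.0326$. Condition (2) holds and the neuron is subcritical, with its Hopf point at $a\simeq0.002$.

At the coupling $K=0.6$ used there, evaluating (6) gives $W\simeq0.0657$. Symmetric diversity can thus destabilize the rest state up to a mean $a\simeq0.26$, about seven times farther from $a_0$ than the single-neuron threshold. The optimal groups have $a_i\simeq1.30$ and $a_i\simeq-0.77$, both far outside the oscillatory interval.

For $K\ge4$, Eq. (8) gives $W(K)<0.0217<0.1/4.6$. At the mean $a=0.06$ of Ref. [4], no symmetric distribution can then destabilize the rest state, however large its variance.

## IV. Reduction to two groups

### A. Rest states and pairs

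In this subsection and the next, $K>\mu$ and $0\le\vartheta\le\theta$. Put $n=K+m$ and $k=n-\vartheta$, so that $0<k\le n$, and define

$$R_\vartheta=\left\langle\frac{K}{k+3u^2}\right\rangle .$$

For any vector $\xi$, the Cauchy–Schwarz inequality gives

$$
\langle\xi(H-\vartheta)\xi\rangle=\langle(k+3u^2)\xi^2\rangle-K\langle\xi\rangle^2\ge(1-R_\vartheta)\langle(k+3u^2)\xi^2\rangle, \tag{9}
$$

with equality for $\xi=1/(k+3u^2)$. Hence $\lambda-\vartheta$ has the sign of $1-R_\vartheta$. If $R_\vartheta<1$, solving $(H-\vartheta)\xi=\mathbf 1$ gives

$$\langle(H-\vartheta)^{-1}\mathbf 1\rangle=\frac{R_\vartheta}{K(1-R_\vartheta)}. \tag{10}$$

Both instability and a large response therefore require a large $R_\vartheta$.

Any *pair* of potentials $(U+\delta,U-\delta)$ is, by (4), a rest state of a two-group population. The mean current of that population is

$$j=\varphi(U)+3U\delta^2=s-KU,\qquad s=nU+U^3+3U\delta^2 .$$

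Write $r$ for the value of $R_\vartheta$ on the pair, and put $P=k+3U^2+3\delta^2$. Since $UP=s-\vartheta U+2U^3$, for $U>0$ we have

$$
r=\frac{KP}{P^2-36U^2\delta^2}=\frac{KU}{s-F},\qquad F=\vartheta U-2U^3+\frac{36U^3\delta^2}{P}. \tag{11}
$$

To *shrink* a pair is to multiply both potentials by a factor that decreases from 1 to 0. This strictly increases $r$ and takes $j$ continuously to zero.

### B. The comparison

**Lemma 1.** *Consider a rest state of a symmetric population with mean $\bar w\ge w_H$. There is a pair with $j=\bar w$ and $r\ge\min(R_\vartheta,1)$. This also holds for an infinite population, where $\langle\cdot\rangle$ is the average over a symmetric law with finite mean.*

*Proof.* Put $s=\bar w+K\langle u\rangle$. By (4), neurons with currents $\bar w\pm\xi$ satisfy $u^3+nu=s\pm\xi$. Their potentials form a pair with this value of $s$. The population is thus a mixture of pairs with a common $s$, and

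$$\bar w=\langle j\rangle=s-K\langle U\rangle,\qquad R_\vartheta=\langle r\rangle .$$

If $s\le0$, every pair has $U\le0$ and $j\le\varphi(U)$, which contradicts (3). Hence $s>0$. The pairs are then parametrized by $U\in(0,U_s]$, where $U_s^3+nU_s=s$. We regard $F$ and $r$ as functions of $U$ at fixed $s$.

*Step 1: $F'/U^2$ is strictly decreasing.* Set

$$M=kU+3U^3,\qquad E=s-nU-U^3,\qquad I=\frac{M}{M+E}.$$

Then $F=\vartheta U+10U^3-12U^3I$. With $D=U\,d/dU$,

$$U^2F''-2UF'=D(D-3)F=-2\vartheta U-12U^3(D+3)DI. \tag{12}$$

On $(0,U_s)$ let $\alpha=DM/M$ and $\zeta=-DE/E>0$. These satisfy

$$1<\alpha<3,\qquad D\alpha>0,\qquad D\zeta=\zeta^2+\frac{nU+9U^3}{E}\ge\zeta^2+\zeta .$$

Since $n\ge k$, we have $(1-I)\zeta=(nU+3U^3)/(M+E)\ge I$. Consequently $(1-I)(\alpha+\zeta)\ge1$. From $DI=I(1-I)(\alpha+\zeta)$ we obtain

$$
\begin{aligned}
\frac{(D+3)DI}{I(1-I)}&=2(1-I)(\alpha+\zeta)^2-(\alpha+\zeta)^2+D\alpha+D\zeta+3(\alpha+\zeta)\\
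&\ge\alpha(5-\alpha)+2\zeta(3-\alpha)>0 .
\end{aligned}
$$

So (12) is negative, as claimed.

*Step 2: the concave envelope.* Near zero, $F'=\vartheta+30U^2+O(U^3)>0$. By Step 1, $F$ has a unique maximizer $U_1\in(0,U_s]$, and $F'<0$ and $F''<0$ on $(U_1,U_s)$. Differentiating (11) twice gives

$$r''=\frac{KUF''}{(s-F)^2}+\frac{2F'r'}{s-F}.$$

On $(U_1,U_s)$, therefore, $r'\ge0$ implies $r''<0$. Also, if $U_1<U_s$, then $r'(U_1)=r(U_1)/U_1>0$. It follows that $r$ is increasing and concave on some interval $[U_1,U_2]$ and decreasing on $[U_2,U_s]$. Either interval may be a single point. The function

$$
\hat r(U)=\begin{cases}KU/(s-F(U_1)),&U\le U_1,\\ r(\min(U,U_2)),&U\ge U_1,\end{cases}
$$

is concave and lies above $r$. Jensen's inequality gives $R_\vartheta\le\hat r(\langle U\rangle)$.

*Step 3: the pair.* Put $R_*=\min(R_\vartheta,1)$. By shrinking, it suffices to find a pair with $j\ge\bar w$ and $r\ge R_*$. If $\langle U\rangle\ge U_1$, the pair at $U=\min(\langle U\rangle,U_2)$ has both properties.

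If $\langle U\rangle<U_1$, then $R_*\le K\langle U\rangle/(s-F(U_1))<r(U_1)$. Hence

$$\bar w=s-K\langle U\rangle\le(1-R_*)s+R_*F(U_1).$$

Now hold $U=U_1$ fixed and increase $\delta^2$, letting $s$ vary. Both $s$ and $F$ increase, while $r$ tends to zero. Stop when $r=R_*$. By (11), the new pair has $j=s-KU_1=(1-R_*)s+R_*F\ge\bar w$. ∎

### C. Proof of Theorem 1

For a pair $(u_1,u_2)$ write $G_i=\varphi'(u_i)$. The condition $r\ge1$ is equivalent to

$$(G_1-\vartheta+K/2)(G_2-\vartheta+K/2)\le K^2/4. \tag{13}$$

For $\vartheta=\theta$ this is the constraint in (6). If $j\ge w_H$, then one of the potentials is at least $u_H$, so one $G_i$ is at least $\theta$.

(a) Suppose a rest state has $R_0\ge1$. Lemma 1 and (13) give $(\theta+K/2)(m+K/2)\le K^2/4$, that is, $(\theta+m)K/2+\theta m\le0$. This is false for $m\ge0$. For $m<0$, condition (2) gives $\theta+m>2\theta/3$ and $K/2>4|m|$, so it is false again.

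Thus $R_0<1$ at every rest state. Let $\Psi$ be the inverse of $u\mapsto u^3+nu$. Rest states correspond to solutions $s$ of

$$s-K\langle\Psi(s+w-\bar w)\rangle=\bar w .$$

The left side tends to $\pm\infty$ as $s\to\pm\infty$. Its derivative at every solution is $1-R_0>0$, so there is exactly one solution.

(b) If $R_\theta\ge1$, Lemma 1 gives a pair with $j=\bar w$ that is admissible in (6). Hence $\bar w\le W(K)$.

(c) Shrinking a maximizer of (6) until $j=\bar w$ gives $R_\theta>1$. Trajectories are bounded because

$$\tfrac12\tfrac{d}{dt}\langle\epsilon u^2+v^2\rangle\le\beta\langle u^2\rangle-\langle u^2\rangle^2-c\langle v^2\rangle-c\langle wv\rangle .$$

A convergent trajectory must tend to the unique rest state, and so must enter its local centre-stable manifold. This manifold has positive codimension, so the corresponding initial conditions have measure zero.

Finally, let $K\le2\mu$. Take $u_2=0$ and $\varphi(u_1)=2\bar w$. On vectors that are constant in each group, $H$ is a symmetric $2\times2$ matrix with a diagonal entry $K/2+m\le\theta$ and nonzero off-diagonal entries. Hence $\lambda<\theta$. ∎

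*Remark 1.* Symmetry cannot be dropped from (b). If $N>K/\mu$, a state with one arbitrary potential and all others zero has $R_\theta>1$, and its mean current is arbitrary.

*Remark 2.* Part (b) survives random sampling and dense dilution. Draw the $w_i$ independently from a symmetric law with finite variance and mean $\bar w>W(K)$. Replace $L$ by symmetric graph Laplacians $L_N$ with $\|L_N-L\|\to0$ in operator norm. Then, almost surely, every rest state is stable for large $N$.

Indeed, multiplying (4) by $u$ and averaging bounds $\langle u^2\rangle$. Thus $u=\Psi(w+K\langle u\rangle+e)$ with $\langle e^2\rangle\to0$. The functions $\Psi$ and $1/(K-\mu+3\Psi^2)$ are Lipschitz, so the law of large numbers applies to all their translates at once. Along any subsequence on which $\langle u\rangle$ converges, $R_\theta$ tends to its value at a rest state of the infinite population. That value is below 1 by Lemma 1. Inequality (9) then gives a positive stability margin, which absorbs $K\|L_N-L\|$.

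### D. Proofs of Theorems 2 and 3

Fix $\bar w\ge w_H$ and put $\Lambda=k+3u_0^2=K+\varphi'(u_0)-\vartheta$. The homogeneous population has $R_\vartheta=K/\Lambda$.

For $w=\bar w+\sigma z$, the implicit function theorem gives $u=u_0+\sigma z/(K+\varphi')+O(\sigma^2)$, with derivatives taken at $u_0$. Put $\Omega=\sigma^2\langle z^2\rangle/(K+\varphi')^2$. The identity $\langle\varphi(u)\rangle=\bar w$ gives $\langle u-u_0\rangle=-\varphi''\Omega/(2\varphi')+O(\sigma^3)$. Expanding $K/(K+\varphi'(u)-\vartheta)$, we find

$$
R_\vartheta=\frac K\Lambda+\frac{K\Omega}{2\Lambda^2}\left[\frac{\varphi''^2}{\varphi'}-\varphi'''+\frac{2\varphi''^2}{\Lambda}\right]+O(\sigma^3). \tag{14}
$$

The bracket is $\Gamma(u_0,\Lambda)$. The next lemma shows that its sign also controls strong diversity.

**Lemma 2.** *If $\Gamma(u_0,\Lambda)\le0$, every pair with $j=\bar w$ has $r\le K/\Lambda$.*

*Proof.* Measure potentials in units of $u_0$, and $m,k,K,\Lambda$ in units of $u_0^2$. The hypothesis becomes

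$$m>3,\qquad \Lambda\ge\frac{12(m+3)}{m-3}.$$

The condition $j=1+m$ forces $0<U\le1$. The case $U=1$ is the homogeneous pair. For $U<1$,

$$
3\delta^2=\frac{(1-U)(m+1+U+U^2)}U,\qquad P-\Lambda=\frac{(1-U)(m+1-2U-2U^2)}U>0 .
$$

Therefore

$$
\frac{36U^2\delta^2}{P-\Lambda}=\frac{12U^2(m+1+U+U^2)}{m+1-2U-2U^2}\le\frac{12(m+3)}{m-3}\le\Lambda<P .
$$

By (11), $K/r=P-36U^2\delta^2/P>\Lambda$. ∎

*Proof of Theorem 2.* Take $\bar w=w_H$ and $\vartheta=\theta$, so that $\Lambda=K$ and $\Gamma=6(\mu-m)/\theta+24\mu/K$.

If $\Gamma>0$, Eq. (14) gives $R_\theta>1$ for small $\sigma>0$. By continuity this persists for slightly larger $\bar w$. Applying this to two groups gives $W(K)>w_H$.

If $\Gamma\le0$ and $W(K)>w_H$, shrinking a maximizer of (6) gives a pair with $j=w_H$ and $r>1$. This contradicts Lemma 2. So $W(K)=w_H$, and Theorem 1(b) applies. ∎

*Proof of Theorem 3.* By (5) and (10), $\eta$ is a strictly increasing function of $R_\vartheta\in(0,1)$ and tends to zero with it. Part (a) follows from Lemmas 1 and 2, and part (b) from (14).

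In (c), all symmetric populations are stable by Theorem 1. The pairs with $j=\bar w$ form a closed set. If one potential diverges along this set then so does the other, and $r\to0$. Thus $r$ attains a maximum there, and by Lemma 1 it is the maximum over all symmetric populations.

For the last assertion, $0<s\le\bar w+K\Psi(s)$ bounds $s$ independently of $\sigma$. If no $z_i$ vanishes, then $|u_i|=|\Psi(s+\sigma z_i)|\to\infty$ for every $i$ as $\sigma\to\infty$, so $\eta\to0$. Together with (b) and continuity, this gives an interior maximum. ∎

## V. The bifurcation of the optimal ensemble

### A. The Lyapunov coefficient of the ensemble

We use the following standard criterion [13, Sec. 5.4]. Suppose the Jacobian $J$ has simple eigenvalues $\pm i\omega_0$ and all its other eigenvalues have negative real part. Let $q$ and $q^*$ be right and left eigenvectors for $i\omega_0$ with $q^*q=1$. Let $B$ and $C$ be the second and third derivatives of the vector field. The first Lyapunov coefficient is a positive multiple of

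$$
\operatorname{Re}\,q^*\big[C(q,q,\bar q)-2B(q,J^{-1}B(q,\bar q))+B(\bar q,(2i\omega_0-J)^{-1}B(q,q))\big].
$$

If it is negative and the eigenvalues cross the axis transversally, a stable cycle appears on the unstable side.

Let $\theta$ be the least eigenvalue of $H$ and suppose it is simple. Take its eigenvector $\psi$, with $\langle\psi^2\rangle=1$, as the $u$-component of $q$. Put $\chi=\varphi''(u)\psi^2$, and let $\chi_l$ be its components along orthonormal eigenvectors of $H$ with eigenvalues $h_l$.

The $u$-component of $(p-J)^{-1}(\xi/\epsilon,0)$ is $(H+Z(p))^{-1}\xi$. Taking the residue at $p=i\omega_0$ gives

$$q^*(\xi/\epsilon,0)=\frac{\langle\psi\xi\rangle}{Z'(i\omega_0)}=\frac{1-ic/\omega_0}{2\epsilon}\langle\psi\xi\rangle .$$

Moreover, $Z(2i\omega_0)=-\theta-\kappa+2i\kappa\omega_0/c$, where $\kappa=3\theta/(1+4\omega_0^2/c^2)$. The nonlinear terms of (1) are those of $(-\varphi(u)/\epsilon,0)$. The coefficient is therefore a positive multiple of

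$$
\mathcal L=-6\langle\psi^4\rangle+\sum_l\chi_l^2\left[\frac2{h_l}+\rho(h_l-\theta)\right], \tag{15}
$$

where

$$
\rho(g)=\operatorname{Re}\frac{1-ic/\omega_0}{g+\theta+Z(2i\omega_0)}=\frac{g-3\kappa}{g^2-2\kappa g+3\kappa\theta}.
$$

The last denominator is a nonzero squared modulus. Thus $\rho(0)=-1/\theta$, and $\rho(g)<1/g$ for $g>0$. For one neuron, (15) reduces to $\ell(u_H)$.

### B. Proof of Theorem 4

Take $\vartheta=\theta$ and a maximizer $(u_1,u_2)$ of (6). The gradient $(G_1,G_2)/2$ of the objective is nonzero, because one $G_i$ is at least $\theta$. So the maximizer lies on the boundary $r=1$.

The critical eigenvector is $\psi_i=K/(K+G_i-\theta)$, which has mean 1. We keep this normalization and write $\psi=(1-t,1+t)$. If $t=0$, then $|u_1|=|u_2|=u_H$ and $j\le w_H$, contrary to Theorem 2. After relabelling, $0<t<1$ and

$$G_1=\theta+\frac{Kt}{1-t},\qquad G_2=\theta-\frac{Kt}{1+t}. \tag{16}$$

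On vectors that are constant in each group, $H$ has eigenvalues $\theta$ and $\theta+g$, where $g=K(1+t^2)/(1-t^2)$. The squared components of $\mathbf 1$ along these two modes are $1/(1+t^2)$ and $t^2/(1+t^2)$. Modes with zero mean in each group have eigenvalues $K+G_i>\theta$ and do not contribute to (15).

The outward normal of the constraint is proportional to $\chi=6u\psi^2$, which is nonzero. The Lagrange condition is therefore

$$\chi=\gamma G=\gamma H\mathbf 1,\qquad\gamma>0. \tag{17}$$

At fixed $\sigma$ we have $du/d\bar w=H^{-1}\mathbf 1$. Hence $d\lambda/d\bar w=\langle\chi H^{-1}\mathbf 1\rangle/\langle\psi^2\rangle=\gamma/(1+t^2)>0$, and the crossing is transversal.

Expression (15) is homogeneous of degree four in $\psi$. Inserting (17) and using $\rho(g)<1/g$ gives

$$
(1+t^2)^2\mathcal L<-6(1+6t^2+t^4)+\frac{\gamma^2}{1+t^2}\left[\frac{t^2\theta^2}{g}+\theta(1+4t^2)+3t^2g\right]. \tag{18}
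$$

To determine $\gamma$, square (17) to get $12(G_i-m)=\gamma^2G_i^2/\psi_i^4$. Subtracting these two equations eliminates $m$. With (16) we find

$$
\frac6{\gamma^2}=\frac{2\theta^2(1+t^2)}{K(1-t^2)^3}+\frac{\theta(1+10t^2+5t^4)}{(1-t^2)^4}+\frac{Kt^2(3+10t^2+3t^4)}{(1-t^2)^5}.
$$

Each of these three terms exceeds the corresponding term in the bracket of (18). The last term of (18) is thus less than 6, and $\mathcal L<0$.

Now let the neuron be subcritical, so that $\theta<2\mu$. On the boundary $r=1$, Eq. (11) gives $P\ge K$ and, for $U>0$,

$$j=F=\theta U-2U^3+36U^3\delta^2/P. \tag{19}$$

For $U>0$, the function $\theta U-2U^3$ has its unique maximum $W_\infty$ at $U^2=\theta/6<u_H^2$. It equals $w_H$ at $u_H$, so $W_\infty>w_H$. At $U=\sqrt{\theta/6}$, $\delta=0$ we have $r>1$. Increasing $\delta$ until $r=1$ shows that $W(K)\ge W_\infty$.

The boundary can also be written as

$$9(U^2-\delta^2)^2+3(K-2\mu)(U^2+\delta^2)=\mu(K-\mu).$$

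So $3(U^2+\delta^2)\le S$, where $S=\mu(K-\mu)/(K-2\mu)$. Under this constraint the maximum of $36U^3\delta^2$ is $24(S/5)^{5/2}<0.43\,S^{5/2}$. Maximizers of (6) have $U>0$ by (3), so (19) proves (8).

It follows that, as $K\to\infty$, the maximizers stay bounded and $U^2\to\theta/6$. By (16), $t\to0$, while $g\to\infty$. In (15) only the critical mode survives, and $\mathcal L\to-6+36(\theta/6)/\theta=0$. ∎

## VI. Conclusions

Under condition (2), and for all-to-all electrical coupling with $K>2\mu$, symmetric diversity can destabilize the rest state up to the mean current $W(K)$ and no farther. Two equal groups reach this limit. Beyond it, two groups give the largest linear response at $\omega=0$ and $\omega=\omega_0$.

The mechanism can be read from Eq. (14). A spread of potentials averages the slope of the nonlinearity, which stabilizes the ensemble and gives the term $-\varphi'''$. It also shifts the mean potential towards threshold, which gives $\varphi''^2/\varphi'$. The sum of these two terms is the coefficient that decides whether a single neuron is subcritical. Finite coupling adds a destabilizing term, because the collective mode can concentrate on the least stable neurons. For subcritical neurons at strong coupling, the optimum lies where the first two effects balance, and there the collective Lyapunov coefficient tends to zero.

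Our bounds concern linear stability and linear response. They do not exclude large cycles that coexist with a stable rest state, and they do not cover finite forcing amplitudes, other frequencies or chemical synapses.

## References

[1] J. H. E. Cartwright, Phys. Rev. E **62**, 1149 (2000).

[2] C. Degli Esposti Boschi, E. Louis and G. Ortega, *Triggering synchronized oscillations through arbitrarily weak diversity in close-to-threshold excitable media*, arXiv:nlin/0109018.

[3] C. J. Tessone, C. R. Mirasso, R. Toral and J. D. Gunton, Phys. Rev. Lett. **97**, 194101 (2006).

[4] T. Pérez, C. R. Mirasso, R. Toral and J. D. Gunton, Phil. Trans. R. Soc. A **368**, 5619 (2010); arXiv:1003.5804.

[5] L. F. Lafuerza, P. Colet and R. Toral, Phys. Rev. Lett. **105**, 084101 (2010).

[6] S. Scialla, M. Patriarca, E. Heinsalu, M. E. Yamakou and J. H. E. Cartwright, Phys. Rev. E **112**, 054201 (2025).

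[7] E. Luçon and C. Poquet, *Emergence of oscillatory behaviors for excitable systems with noise and mean-field interaction, a slow-fast dynamics approach*, arXiv:1802.06410.

[8] E. Luçon and C. Poquet, *Periodicity induced by noise and interaction in the kinetic mean-field FitzHugh–Nagumo model*, arXiv:1811.00305.

[9] O. Faugeras and R. Veltz, *Bifurcation theory can predict behaviours of large assemblies of neurons*, arXiv:2612.39891.

[10] J. H. B. Kemperman, Ann. Math. Statist. **39**, 93 (1968).

[11] H. Chen, P. K. Varshney, S. M. Kay and J. H. Michels, IEEE Trans. Signal Process. **55**, 3172 (2007).

[12] E. M. Izhikevich, *Dynamical Systems in Neuroscience* (MIT Press, 2007), Ch. 6.

[13] Yu. A. Kuznetsov, *Elements of Applied Bifurcation Theory*, 3rd ed. (Springer, 2004).
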